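# On Primal Recovery from a Stochastic Dual Oracle without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex distributed optimization in $\mathbb R^n$, where each of $m$ agents sees only unbiased estimates of the gradient of its conjugate function. Existing large-deviation bounds for the primal output assume light-tailed noise and an objective that is Lipschitz on a ball. We replace the second assumption by the requirement that a sublevel set of each local function contains a ball, which allows unknown hard constraints. Suppose the noise has $L_p$-norm at most $\sigma$, with $2\le p\le\infty$. Put $\Lambda=\sigma L/\varepsilon$, where $L$ substitutes for the Lipschitz constant. We show that the optimal number of oracle calls is $\Lambda^2+(\sqrt{mn}\,\Lambda)^{p/(p-1)}$, up to logarithmic factors and additive terms independent of the noise. This holds at constant confidence, for small $\varepsilon$, under two explicit conditions on the problem constants. The upper bound comes from a local procedure that needs no extra communication. In this regime, as $\varepsilon\to0$, either assumption can be relaxed at a logarithmic cost. Relaxing both, with only a variance bound on the noise, multiplies the complexity by $mn$.

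## I. Introduction

Dual methods are a standard tool for optimization over networks. The agents exchange gradients of their conjugate functions, and a weighted average of these gradients approximates the primal solution. When the gradients are exact, local constraints cost nothing: each gradient lies in the domain of the local function, and so does the average.

Formally, the problem is
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x),\tag{1}$$
where agent $i$ holds a strongly convex function $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. We assume that the agent can only sample unbiased estimates of $\nabla\varphi_i$, where $\varphi_i$ is the conjugate of $f_i$. An average of such estimates may leave the domain of $f_i$, and the agent does not know this domain.

Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe [1] solve this problem with $\widetilde O(\varepsilon^{-2})$ oracle calls, with no dependence on the dimension. They assume that the noise has light tails, and suggest that this can be relaxed. They also assume that the objective is Lipschitz on a large ball, which excludes active constraints.

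In this paper we determine how far these two assumptions can be relaxed. The table shows the noise-dependent part of the oracle complexity, up to logarithms, in the parameter regime (4) below.

| | Light tails | Finite variance |
|---|---|---|
| $L$-Lipschitz on a ball (upper bounds) | $\Lambda^2$ | $\Lambda^2$ |
| A ball in a sublevel set (matching bounds, this paper) | $\Lambda^2+\sqrt{mn}\,\Lambda$ | $mn\,\Lambda^2$ |

The lower bounds hold for every randomized method, with unlimited communication, even if the objective is Lipschitz on its domain. The gap in the second row appears already at success probability $3/4$. In contrast, for primal stochastic gradients, replacing light tails by finite variance costs only logarithms [7].

Dual methods with exact oracles were developed in [5], [6]. The analysis in [2] allows finite variance, but bounds the objective at the *expectation* of the output and uses Lipschitz continuity to pass to the output itself. The later works [3], [4] keep light tails. The extension of [1] to biased oracles in [3] also keeps the Lipschitz assumption. We know of no earlier upper or lower bound for the second row.

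We borrow several ideas. Hiding a random halfspace from an oracle, and hiding a shift in a rare outlier, are classical [8], [9]. So are restoring feasibility by moving towards an interior point [10] and the relaxation method for inequalities [15]. Our feasibility test is a nonlinear analogue of the noisy power method [11]. The new step is to choose the interior point for the observed covariance of the error, and to certify it with the same noisy oracle.

**Notation:** We write $\lambda_{\max}$ and $\lambda_{\min}^+$ for the largest and the smallest positive eigenvalue, and $\preceq$ for the semidefinite order. The indicator of a set $Q$ is $I_Q$, and $P_Q$ is the Euclidean projection onto $Q$. The vector $G_S$ is centered Gaussian with covariance $S$; probabilities involving $G_S$ are over this vector alone. The letters $C,C_0,C_1,C_2,c_0$ denote positive absolute constants, and $C$ may change from line to line. The symbol $\widetilde O$ hides powers of logarithms of the parameters.

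## II. Dual distributed approaches without Lipschitz continuity

Let $m,n\ge2$. The agents are the vertices of a connected graph with Laplacian $\bar W$. Put $W=\bar W\otimes I_n$ and $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$. For stacked vectors, put $F(\mathbf x)=\sum_if_i(x_i)$ and $\varphi(\mathbf y)=\sum_i\varphi_i(y_i)$. Problem (1) is the minimization of $F$ subject to $\sqrt W\mathbf x=0$. Let $F^*$ be its value, and let
$$K_i(t)=\{x: f_i(x)\le\min f_i+t\}.$$
We make three assumptions.

- **(A1)** Each $f_i$ is proper, closed and $\mu$-strongly convex. At the solution $x^*$ there are $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$ and $\sum_i\|g_i^*\|_2^2\le M_F^2$.
- **(A2)** Each set $K_i(B)$ contains $x^*$ and some ball of radius $r$. The centers are unknown and may differ between agents.
- **(A3)** In one oracle call a fresh $\xi$ is drawn, and each agent $i$ receives $x_i(y_i,\xi)$ at a point $y_i$ of its choice. For some $p\in[2,\infty]$ and all $\mathbf y$,
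$$\mathbb E\,\mathbf x(\mathbf y,\xi)=\nabla\varphi(\mathbf y),\qquad\big(\mathbb E\|\mathbf x(\mathbf y,\xi)-\nabla\varphi(\mathbf y)\|_2^p\big)^{1/p}\le\sigma .$$

For $p=\infty$ the last bound is almost sure. As in [1], it concerns the stacked vector, and the noises of different agents may be dependent. The number of calls equals the number of calls per node. All constants are positive and known to the method.

Assumption (A2) holds for some $B$ and $r$ whenever every domain has nonempty interior. Define
$$L=\frac{\sqrt m\,B}{r},\qquad\kappa=\frac{B}{\mu r^2},\qquad M=\sqrt\chi\,M_F,\qquad R_{\mathbf y}=\frac{M_F}{\sqrt{\lambda^+_{\min}(W)}} .$$
Strong convexity gives $\kappa\ge1/2$. To interpret $L$, suppose each $f_i$ is $(B/r)$-Lipschitz on the ball of radius $r$ around its minimizer, and that this ball contains $x^*$. Then (A2) holds and $F$ is $L$-Lipschitz on the product of the balls.

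Following [1], we seek $\mathbf x$ with
$$F(\mathbf x)-F^*\le\varepsilon,\qquad\|\sqrt W\mathbf x\|_2\le\varepsilon/R_{\mathbf y}.\tag{2}$$
The first inequality forces each $x_i$ to lie in the domain of $f_i$. Our bounds use
$$q=\frac p{p-1}\in[1,2],\qquad\Phi_d(t)=t^2+(\sqrt d\,t)^q,\qquad\Lambda=\frac{\sigma L}\varepsilon .$$

**Theorem 1.** *Let $\kappa\ge18$ and $\varepsilon\le\min\{2^{-12}B,\ M_F^2/\mu\}$. Suppose a randomized method makes at most $T\ge1$ oracle calls and achieves $F(\mathbf x)-F^*\le\varepsilon$ with probability at least $3/4$ on every instance satisfying (A1)–(A3). Then, on any network and with any amount of communication,*
$$T\ge c_0\,\frac{\Phi_{mn}(\Lambda)}{\ln(2+\sqrt{mn}\,\Lambda)} .$$
*The bound remains true if $F$ is required to be $L$-Lipschitz on its domain.*

In the hard instances, each response is the conjugate gradient of a random translate of $f_i$. They therefore have the form $\varphi=\mathbb E\varphi(\cdot,\xi)$ used in [1]. The term $\Lambda^2$ is proved with noise shared by the agents. The term $(\sqrt{mn}\,\Lambda)^q$ needs only one noisy agent, so it also holds for independent noises.

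### A. Primal Recovery with Stochastic Dual Oracle

We first run the accelerated dual method of [1], [2]. It defines a good point $\hat x_i$ for each agent, but the agent can only compute an estimate $z_i$ of this point.

The agent next computes a matrix $S_i$ such that $G_{S_i}$ dominates the error $z_i-\hat x_i$ in any prescribed norm. It then finds an *anchor* $c_i$: a point that is likely to stay in $K_i(10B)$ when perturbed by $G_{S_i}/\theta_i$. Mixing $z_i$ with the anchor, which gets the small weight $\theta_i$, absorbs the error.

The local procedures use the parameters
$$\ell=\lceil C_0\ln(2mnN\kappa)\rceil,\qquad\omega=\frac r{4C_1\sqrt\ell},\qquad\tau=\frac\omega{20\sqrt\ell}.$$
Here $N$ is the number of dual iterations, $C_1$ comes from Lemma 11, and $C_0\ge32$ is sufficiently large.

---

**Algorithm 1** Dual Stochastic Algorithm with Local Recovery

**Input:** $N=\lceil26M/\sqrt{\mu\varepsilon}\,\rceil$; $L_\psi=\lambda_{\max}(W)/\mu$; weights $\alpha_k>0$ with $A_0=0$ and $A_k=A_{k-1}+\alpha_k=2L_\psi\alpha_k^2$; a budget $b$, fixed in (7).

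Each agent $i$ starts from $\bar y_i^0=\bar\zeta_i^0=0$.

1. For $k=1,\dots,N$:
   - Set $\bar\lambda_i^k=(\alpha_k\bar\zeta_i^{k-1}+A_{k-1}\bar y_i^{k-1})/A_k$.
   - Average $b_k=\lceil\lambda_{\max}(W)\sigma^2\alpha_kA_N/R_{\mathbf y}^2\rceil$ responses at $\bar\lambda_i^k$, and send the result $\tilde x_i^k$ to the neighbors.
   - Set $\bar\zeta_i^k=\bar\zeta_i^{k-1}-\alpha_k\sum_j\bar W_{ij}\tilde x_j^k$ and $\bar y_i^k=(\alpha_k\bar\zeta_i^k+A_{k-1}\bar y_i^{k-1})/A_k$.
2. Run the first phase of Estimate (Lemma 4) with points $\bar\lambda_i^k$, weights $\alpha_k/A_N$ and budget $b$. Obtain $S_i$ and set $\theta_i=\sqrt{\operatorname{tr}S_i}/\omega$.
3. Compute $c_i=\text{Anchor}(S_i/\theta_i^2)$ (Lemma 7).
4. Run the second phase of Estimate and obtain $z_i$.

**Output:** $x_i=(z_i+\theta_ic_i)/(1+\theta_i)$.

---

**Theorem 2.** *Assume (A1)–(A3) and $\varepsilon\le\min\{B,\ M^2/\mu\}$. Put $\bar L=L+\sqrt\kappa\,M$. The output of Algorithm 1 satisfies (2) with probability at least $3/4$. The algorithm uses $N=O\big(\sqrt{\chi M_F^2/(\mu\varepsilon)}\big)$ communication rounds and*
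$$\widetilde O\Big(N+\kappa^2+\Phi_n(\kappa\sigma/r)+\Phi_{mn}(\sigma\bar L/\varepsilon)\Big)\tag{3}$$
*oracle calls.*

The number of rounds has the same order as in [1]. The two theorems match when
$$\kappa\ge18,\qquad M^2\le m\mu B,\qquad\varepsilon\le\min\{2^{-12}B,\ \mu r^2,\ M_F^2/\mu\}.\tag{4}$$
Indeed, in this case $\bar L\le2L$ and $\kappa\sigma/r\le\Lambda$, so (3) becomes $\widetilde O(N+\kappa^2+\Phi_{mn}(\Lambda))$.

The light-tail condition of [1] is $\mathbb E\exp(\|\mathbf x(\mathbf y,\xi)-\nabla\varphi(\mathbf y)\|_2^2/\sigma^2)\le e$. It follows from (A3) with $p=\infty$. It implies (A3) for every finite $p$, with $C\sqrt p\,\sigma$ in place of $\sigma$. Taking $p$ logarithmic in the parameters, we see that both theorems hold for light tails with $q=1$.

The proof of Theorem 2 rests on five lemmas, all proved in the Appendix. The first is a variant of the analysis in [1], [2].

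**Lemma 3.** *Let $\hat x_i=\sum_k(\alpha_k/A_N)\nabla\varphi_i(\bar\lambda_i^k)$. Step 1 makes $N+O(\sigma^2M^2/\varepsilon^2)$ calls. With probability at least $7/8$,*
$$F(\hat{\mathbf x})-F^*\le\frac\varepsilon2,\qquad R_{\mathbf y}\|\sqrt W\hat{\mathbf x}\|_2\le\frac\varepsilon2,\qquad\|\hat{\mathbf x}-\mathbf x^*\|_2^2\le\frac\varepsilon\mu,$$
*where $\mathbf x^*=(x^*,\dots,x^*)$.*

This already gives the first row of the table. Suppose $F$ is $L$-Lipschitz within distance $\sqrt{\varepsilon/\mu}+\varepsilon/L$ of $\mathbf x^*$. Then it is enough to estimate $\hat{\mathbf x}$ within $\varepsilon/(2\max\{L,M\})$. By Chebyshev's inequality, a weighted average of $O(N+\sigma^2(L^2+M^2)/\varepsilon^2)$ fresh responses does so with probability $7/8$.

The other lemmas concern one agent, whose index we drop. They hold outside certain *rare* events, each of conditional probability at most $e^{-\ell/32}$ given the past. We count these events in the proof of Theorem 2.

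**Lemma 4 (Estimate).** *Fix points $y_1,\dots,y_J$, positive weights $w_k$ with sum one, and $b\ge1$. Let*
$$\hat x=\sum_kw_k\nabla\varphi(y_k),\qquad\bar\sigma^2=\sum_kw_k\mathbb E\|x(y_k,\xi)-\nabla\varphi(y_k)\|_2^2 .$$
*With $O(b+J\ell)$ calls one can compute, in two phases, first a matrix $S\succ0$ and then a vector $z$, with the following properties.*

*(a) $\operatorname{tr}S\le C\ell^2(\bar\sigma^2/b+n\sigma^2b^{-2/q})$.*

*(b) Let a seminorm $\|\cdot\|$ and a number $t>0$ be determined before the second phase. If $\mathbb P(\|G_S\|\le t)\ge1/2$, then the event $\|z-\hat x\|>t$ is rare.*

**Lemma 5 (Approach).** *Given $v\in\mathbb R^n$, with $\widetilde O(\kappa(1+\sigma^2/r^2))$ calls one can find either a unit vector $a$ with $\langle a,x-v\rangle\le0$ for all $x\in K(B)$, or a point $y$ with $\nabla\varphi(y)\in K(10B)$ and $\|\nabla\varphi(y)-v\|_2\le5\tau$.*

**Lemma 6 (Test).** *Given $v\in\mathbb R^n$, with $\widetilde O(\kappa(1+\sigma^2/r^2)+\Phi_n(\sigma/r))$ calls one can either accept $v$, or find a unit vector $a$ with $\langle a,x-v\rangle\le r/4$ for all $x\in K(B)$. No point outside $K(10B)$ is accepted, however close to this set it is.*

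**Lemma 7 (Anchor).** *Given $S\succ0$ with $\operatorname{tr}S\le\omega^2$, with $\widetilde O(\kappa^2+\Phi_n(\kappa\sigma/r))$ calls one can find $c$ with $\mathbb P(c+G_S\in K(10B))\ge3/4$.*

### B. Example: Finding a Point from Noisy Projections

The same effect appears without a network. The conjugate gradient of $\frac12\|x\|_2^2+I_Q(x)$ is $P_Q$. One exact projection gives a point of $Q$. The next result says how many noisy projections are needed.

**Corollary 8.** *Let $n\ge2$. An unknown closed convex set $Q\subset\mathbb R^n$ lies in the ball of radius $3r$ around the origin and contains a ball of radius $r$. An oracle returns unbiased estimates of $P_Q(y)$ whose Euclidean error has $L_p$-norm at most $\sigma$, where $p\in[2,\infty]$. To output a point of $Q$ with probability $3/4$, $\widetilde O(1+\Phi_n(\sigma/r))$ calls are sufficient and $\Omega(\Phi_n(\sigma/r))$ calls are necessary.*

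For $\sigma\ge r$, the complexity is thus of order $n\sigma^2/r^2$ under finite variance and $\sigma^2/r^2+\sqrt n\,\sigma/r$ under bounded noise, up to logarithms.

## III. Conclusion

In the regime (4), we found the noise-dependent oracle complexity of primal recovery without Lipschitz continuity, up to logarithms, for every $p\ge2$. With light tails the dimension enters only a term of order $1/\varepsilon$. With finite variance it multiplies the leading term.

We do not claim that the additive terms $N+\kappa^2$ are optimal, or that (3) is tight outside (4). In particular, the exact complexity in Corollary 8 remains open for sets whose outer radius is much larger than $r$.

## IV. Appendix

### A. Auxiliary results

We use the following known results.

**Lemma 9** (Theorem 1 of [2]; see also the appendix of [1]). *Let $\psi$ be convex and $L_\psi$-smooth, and let $\alpha_k,A_k$ be as in Algorithm 1. Start from $\boldsymbol\zeta^0=\mathbf y^0=0$ and, for errors $\boldsymbol\eta^k$, set*
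$$\boldsymbol\lambda^k=\frac{\alpha_k\boldsymbol\zeta^{k-1}+A_{k-1}\mathbf y^{k-1}}{A_k},\quad\boldsymbol\zeta^k=\boldsymbol\zeta^{k-1}-\alpha_k(\nabla\psi(\boldsymbol\lambda^k)+\boldsymbol\eta^k),\quad\mathbf y^k=\frac{\alpha_k\boldsymbol\zeta^k+A_{k-1}\mathbf y^{k-1}}{A_k}.$$
*Then, for every $\boldsymbol\lambda$,*
$$A_N\psi(\mathbf y^N)\le\frac{\|\boldsymbol\lambda\|_2^2}2+\sum_{k=1}^N\alpha_k\Big(\psi(\boldsymbol\lambda^k)+\langle\nabla\psi(\boldsymbol\lambda^k),\boldsymbol\lambda-\boldsymbol\lambda^k\rangle+\langle\boldsymbol\eta^k,\boldsymbol\lambda-\boldsymbol\zeta^{k-1}\rangle+\alpha_k\|\boldsymbol\eta^k\|_2^2\Big).$$

This is the published inequality after the substitution $A_{k-1}(\mathbf y^{k-1}-\boldsymbol\lambda^k)=\alpha_k(\boldsymbol\lambda^k-\boldsymbol\zeta^{k-1})$.

**Lemma 10** (from Theorem 1.1 of [12]). *Let $\Gamma$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $2/\ell$, with $\mathbb E\Gamma=I_n$. Then $\mathbb P(\lambda_{\min}(\Gamma)\le1/2)\le ne^{-\ell/16}$, and $\mathbb P(\lambda_{\max}(\Gamma)\ge t)\le ne^{-t\ell/2}$ for $t\ge e^2$.*

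**Lemma 11** (Gaussian concentration, Section 3.1 of [13]). *If $\|\cdot\|$ is a seminorm and $\mathbb P(\|G_S\|\le t)\ge1/2$, then $(\mathbb E\|G_S\|^k)^{1/k}\le C\sqrt k\,t$ for all $k\ge1$. In particular, $\mathbb P(\|G_S\|_2>C_1\sqrt{\ell\operatorname{tr}S})\le e^{-\ell}$.*

**Lemma 12** (median of means [8], [14]). *From $O(\ell(1+\sigma^2/t^2))$ independent copies of a random vector $X$ with $\mathbb E\|X-\mathbb EX\|_2^2\le\sigma^2$, one can estimate $\mathbb EX$ within Euclidean distance $t$ with probability at least $1-e^{-\ell}$.*

We also use two elementary facts. If $S'\preceq S$, then $\mathbb E\|G_{S'}\|^k\le\mathbb E\|G_S\|^k$ for $k\ge1$, by Jensen's inequality. If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(\langle u,z\rangle<-\beta\|z\|_2)\le e^{-d\beta^2/2}$ for $\beta\ge0$.

### B. Proof of Theorem 1

Put $\gamma=B/(8r)=\kappa\mu r/8$. We prove the two terms separately.

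**The term $(\sqrt{mn}\,\Lambda)^q$.** Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and set
$$\beta=\min\Big\{1,\sqrt{\tfrac{2\ln(16T)}{n-1}}\Big\},\qquad s=\frac{32\beta\varepsilon}{m\gamma}=\frac{256\,\beta\varepsilon}{\sqrt m\,L}.$$
The hypotheses give
$$ms\le\frac{256\,r\varepsilon}B\le\frac r{16},\qquad m\mu s\le\gamma,\qquad\mu m^2s^2\le\frac{16\varepsilon}\kappa\le\varepsilon.\tag{5}$$
For a unit vector $u\in\mathbb R^{n-1}$, define
$$Q=\{0\le t\le4r,\ \|z\|_2\le t+s\},\qquad H_u=\{\langle u,z\rangle\ge-\beta(t+s)\},$$
$$f^0=\tfrac\mu2\|x\|_2^2+\gamma t+I_Q,\qquad f^u=f^0+I_{H_u},\qquad w_u=(0,(1+\beta)su).$$
Let $\varphi^0$ and $\varphi^u$ be the conjugates of $f^0$ and $f^u$.

In the instance $(j,u)$, each agent $i\ne j$ has $f_i=f^0$ and an exact oracle. Agent $j$ has $f_j=f^u(\cdot-w_u)$ and receives
$$\nabla\varphi^u(y_j)+16T\xi\,w_u,\qquad\xi\sim\text{Bernoulli}\big(\tfrac1{16T}\big).$$
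This oracle is unbiased. Since $\|w_u\|_2\le2s$, its noise has $L_p$-norm at most $4s(16T)^{1/q}$.

*Checking (A1).* Take $x^*=(0,su)$. The constraint $t\ge0$ is active there, so $g_i^*=\mu x^*\in\partial f^0(x^*)$ for $i\neq j$. The point $x^*-w_u=(0,-\beta su)$ lies in $Q$ and on the boundary of $H_u$. Hence $\partial f_j(x^*)$ contains
$$(\gamma,-\mu\beta su)-a_1(1,0)-a_2(\beta,u)\qquad\text{for all }a_1,a_2\ge0.$$
Choose $a_2=(m-1-\beta)\mu s$ and $a_1=\gamma-\beta a_2$. Both are nonnegative by $m\ge2$ and (5). This gives $g_j^*=-(m-1)\mu x^*$. The subgradients sum to zero, and by (5),
$$\sum_i\|g_i^*\|_2^2\le m^2\mu^2s^2\le\mu\varepsilon\le M_F^2,\qquad F^*\le m\mu s^2/2\le\varepsilon .$$

*Checking (A2).* Each $f_i$ has minimum zero, and $f_i(x^*)\le\varepsilon\le B$. The ball of radius $r$ around $(3r,ru)$ lies in $Q\cap H_u$. On this ball $f^0\le9\mu r^2+4\gamma r\le B$. Moreover, $\|x\|_2\le6r$ on $Q$. So each $f_i$ is Lipschitz on its domain with constant $6\mu r+\gamma\le B/r$, and $F$ is $L$-Lipschitz on its domain.

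*Indistinguishability.* Suppose that $4s(16T)^{1/q}\le\sigma$, so that all these instances also satisfy (A3). Fix the internal randomness of the method. Consider the *reference run*, in which every agent has $f^0$ and an exact oracle, and call its outputs $(t_i,z_i)$. Draw $j$ and $u$ uniformly and independently.

Each reference response $\nabla\varphi^0(y)$ is a point of $Q$ that does not depend on $u$. It lies outside $H_u$ with probability at most $1/(16T)$; this probability is zero if $\beta=1$. When it lies in $H_u$, it equals $\nabla\varphi^u(y)$. Also, $\xi=0$ in all calls with probability at least $15/16$. Therefore the run on $(j,u)$ coincides with the reference run with probability at least $7/8$.

For the reference output to be $\varepsilon$-optimal on $(j,u)$, we need all $t_i\ge0$ and $\gamma\sum_it_i\le F^*+\varepsilon\le2\varepsilon$. This condition does not involve $(j,u)$. It implies that at most $m/16$ indices have $t_i\ge s/\beta$. We also need $x_j-w_u\in H_u$, which reads
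$$\langle u,z_j\rangle\ge s-\beta t_j .$$
If $t_j<s/\beta$, this has probability at most $1/2$ over $u$.

The average success probability is thus at most $\frac18+\frac1{16}+\frac12<\frac34$, a contradiction. We conclude that $4s(16T)^{1/q}>\sigma$.

Since $\beta\le2\sqrt{\ln(16T)/n}$, this gives
$$2048\sqrt{\ln(16T)}\,(16T)^{1/q}>\sqrt{mn}\,\Lambda .$$
As $q\le2$, it follows that $(\sqrt{mn}\,\Lambda)^q\le CT\ln(16T)$, and hence that $(\sqrt{mn}\,\Lambda)^q\le CT\ln(2+\sqrt{mn}\,\Lambda)$.

**The term $\Lambda^2$.** This is the usual two-point argument. Since $T\ge1$, we may assume that $\delta:=32/\Lambda\le1/2$. Let
$$h(x)=\tfrac\mu2\|x\|_2^2+\gamma\|x\|_2+I_{\{\|x\|_2\le r\}},\qquad s'=\frac{2\varepsilon}{m\gamma}=\frac{\delta\sigma}{2\sqrt m}.$$
In the instance $\pm$, all agents have the function $h(\cdot\mp s'e_1)$. Agent $i$ receives $\nabla h^*(y_i)+\xi\sigma e_1/(2\sqrt m)$, where $h^*$ is the conjugate of $h$ and $\xi$ is a common random sign with mean $\pm\delta$. Both instances satisfy (A1)–(A3), and $F$ is $L$-Lipschitz on its domain.

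Success requires $\sum_i\|x_i\mp s'e_1\|_2\le\varepsilon/\gamma=ms'/2$. This cannot hold for both signs. So the method distinguishes the two laws of $\xi$, whose Kullback–Leibler divergence is at most $4\delta^2$. Pinsker's inequality gives $T\ge1/(8\delta^2)$. Averaging the two bounds proves the theorem. ∎

### C. Proof of Theorem 2

We prove the lemmas first.

**Proof of Lemma 3.** Let $\psi(\mathbf y)=\varphi(\sqrt W\mathbf y)$ and $R=R_{\mathbf y}$. Then $\psi$ is $L_\psi$-smooth and $L_\psi R^2=M^2/\mu$. Step 1 is the recursion of Lemma 9 multiplied by $\sqrt W$. The errors $\boldsymbol\eta^k$ are martingale differences, and the choice of $b_k$ gives $\sum_k\alpha_k^2\mathbb E\|\boldsymbol\eta^k\|_2^2\le R^2$.

For $\mathbf x^k=\nabla\varphi(\sqrt W\boldsymbol\lambda^k)$ we have
$$\psi(\boldsymbol\lambda^k)+\langle\nabla\psi(\boldsymbol\lambda^k),\boldsymbol\lambda-\boldsymbol\lambda^k\rangle=\langle\boldsymbol\lambda,\sqrt W\mathbf x^k\rangle-F(\mathbf x^k).$$
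Insert this in Lemma 9, and use $\psi\ge-F^*$ and the convexity of $F$. Choose $\boldsymbol\lambda$ of norm $2R$, opposite to $\sqrt W\hat{\mathbf x}$. The quantity $\mathcal G=F(\hat{\mathbf x})-F^*+2R\|\sqrt W\hat{\mathbf x}\|_2$ then satisfies
$$A_N\mathcal G\le2R^2+2R\Big\|\sum_k\alpha_k\boldsymbol\eta^k\Big\|_2-\sum_k\alpha_k\langle\boldsymbol\eta^k,\boldsymbol\zeta^{k-1}\rangle+\sum_k\alpha_k^2\|\boldsymbol\eta^k\|_2^2 .$$
Hence $\mathbb E\mathcal G\le5R^2/A_N$.

By (A1), the stacked subgradient equals $\sqrt W\mathbf y^*$ for some $\mathbf y^*$ with $\|\mathbf y^*\|_2\le R$. Strong convexity therefore gives
$$\mathcal G\ge R\|\sqrt W\hat{\mathbf x}\|_2+\tfrac\mu2\|\hat{\mathbf x}-\mathbf x^*\|_2^2\ge0 .$$

Each increment of $\sqrt{A_k}$ lies between $(8L_\psi)^{-1/2}$ and $(2L_\psi)^{-1/2}$. Thus $80R^2/\varepsilon\le A_N\le CR^2/\varepsilon$. By Markov's inequality, $\mathcal G\le\varepsilon/2$ with probability at least $7/8$, which implies the three claims. Finally,
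$$\sum_kb_k\le N+\lambda_{\max}(W)\sigma^2A_N^2/R^2=N+O(\sigma^2M^2/\varepsilon^2).\qquad∎$$

**Proof of Lemma 4.** By Lemma 12, compute points $\tilde x_k$ within $\sigma$ of $\nabla\varphi(y_k)$. We condition on them throughout.

A *pass* consists of $\lceil bw_k\rceil$ fresh calls at each $y_k$. If call $j$ is made at $y_k$, put
$$\bar w_j=w_k/\lceil bw_k\rceil,\qquad Y_j=\bar w_j\,(x(y_k,\xi_j)-\tilde x_k).$$
Then $\bar w_j\le1/b$ and $\sum_j\bar w_j=1$. Let $Z_j$ be the projection of $Y_j$ onto the centered ball of radius $\nu=2\sigma b^{-1/q}$.

The first phase makes two passes, with results $Z_j'$ and $Z_j''$, and sets
$$\Delta_j=Z_j'-Z_j'',\qquad\hat H=\tfrac12\sum_j\Delta_j\Delta_j^T+\ell\nu^2I_n,\qquad S=C_2\ell\hat H .$$
The second phase makes one more pass and sets $z=\sum_kw_k\tilde x_k+\sum_jZ_j$.

*Bias.* For finite $p$, the vector $d=\mathbb Ez-\hat x=\sum_j\mathbb E(Z_j-Y_j)$ satisfies
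$$\|d\|_2\le\nu^{1-p}\sum_j\mathbb E\|Y_j\|_2^p\le\nu^{1-p}(2\sigma)^pb^{1-p}=\nu .$$
For $p=\infty$ we have $Z_j=Y_j$ and $d=0$.

*Covariance.* Let $H=\mathbb E\hat H$. Projection is nonexpansive, so $\operatorname{tr}H\le\bar\sigma^2/b+n\ell\nu^2$. Split $\ell\nu^2I_n$ into $\ell$ equal terms. Since $H\succeq\ell\nu^2I_n$ and $\|\Delta_j\|_2\le2\nu$, Lemma 10 applies to $\Gamma=H^{-1/2}\hat HH^{-1/2}$. As $\ell\ge32\ln(2n)$, outside a rare event we have
$$H/2\preceq\hat H\preceq e^2H .$$
This proves (a). Integrating the upper tail in Lemma 10 also gives $\mathbb E\lambda_{\max}(\Gamma)^{\ell/2}\le C^\ell$.

*Comparison with a Gaussian.* Fix a deterministic seminorm. Let $g_j$ be independent standard normal variables, independent of the $\Delta_j$. The vectors $\Delta_j$ are independent and symmetric. Two applications of Jensen's inequality give
$$\mathbb E\|z-\mathbb Ez\|^\ell\le\mathbb E\Big\|\sum_j\Delta_j\Big\|^\ell\le(\pi/2)^{\ell/2}\,\mathbb E\Big\|\sum_jg_j\Delta_j\Big\|^\ell .$$
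Given the $\Delta_j$, the last sum is Gaussian with covariance at most $2\lambda_{\max}(\Gamma)H$. So the right-hand side is at most $C^\ell\,\mathbb E\|G_H\|^\ell$. Also $dd^T\preceq H$, so $\|d\|\le\sqrt{\pi/2}\,\mathbb E\|G_H\|$. Therefore
$$(\mathbb E\|z-\hat x\|^\ell)^{1/\ell}\le C(\mathbb E\|G_H\|^\ell)^{1/\ell}.\tag{6}$$

The last pass uses fresh samples. Hence (6) also holds conditionally on everything before that pass, for a seminorm determined by then.

Under the hypothesis of (b), use $H\preceq2S/(C_2\ell)$ and Lemma 11. The right-hand side of (6) is then at most $Ct/\sqrt{C_2}$. Choose $C_2$ so that this is at most $t/e$. Markov's inequality gives $\mathbb P(\|z-\hat x\|>t)\le e^{-\ell}$. ∎

**Proof of Lemma 5.** Adding a constant to $f$ does not change the oracle, so assume $\min f=0$. The function $h(y)=\varphi(y)-\langle v,y\rangle$ is convex and $(1/\mu)$-smooth, and $h(0)=0$.

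Start from $y=0$ and $E=0$. While $E<4B$, repeat the following steps.

1. By Lemma 12, compute $\tilde x$ within $\tau$ of $\nabla\varphi(y)$, and set $g=v-\tilde x$.
2. If $\|g\|_2\le4\tau$, return $y$.
3. Otherwise replace $y$ by $y+\mu g$ and $E$ by $E+\mu\|g\|_2^2$.

If the loop ends without returning, return $a=y/\|y\|_2$. There are at most $1+B/(4\mu\tau^2)=\widetilde O(\kappa)$ iterations, which gives the stated cost.

At each update, $\|\nabla h(y)+g\|_2\le\tau\le\|g\|_2/4$. By smoothness, $h$ decreases by at least $\frac14\mu\|g\|_2^2$. By convexity, it decreases by at most $\frac54\mu\|g\|_2^2$. Hence at all times
$$E/4\le-h(y)\le5E/4,\qquad\|y\|_2\le E/(4\tau).$$

If $a$ is returned, then $h(y)\le-B$, so $y\ne0$. For $x\in K(B)$, the Fenchel–Young inequality gives $\langle y,x-v\rangle\le h(y)+f(x)\le0$.

If $y$ is returned, then $E<4B$, and $x=\nabla\varphi(y)$ is within $5\tau$ of $v$. Moreover,
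$$f(x)=-h(y)+\langle y,x-v\rangle\le5B+(B/\tau)\cdot5\tau=10B.\qquad∎$$

**Proof of Lemma 6.** Put $\Sigma_0=\omega^2I_n/n$ and $k_0=\lceil\log_2n\rceil$. For $k=0,\dots,k_0-1$, do the following.

1. Draw $\ell$ independent copies $G_1,\dots,G_\ell$ of $G_{\Sigma_k}$, and run Approach at each $v_j=v+G_j$. If some run returns a vector $a$, return it.
2. Otherwise the runs return points $y_j$. Run Estimate at each single point $y_j$, obtaining $(S_j,z_j)$. By Lemma 4(a), a budget $\widetilde O(1+\Phi_n(\sigma/r))$ ensures $\operatorname{tr}S_j\le\tau^2$.
3. Set $\Sigma_{k+1}=8\sum_{j=1}^\ell\big[(v_j-z_j)(v_j-z_j)^T+S_j\big]$.

If all levels are completed, accept $v$. The cost is as stated.

*The matrices stay small.* Write $\hat x_j=\nabla\varphi(y_j)$. Lemma 4(b), with the Euclidean norm and $t=\sqrt2\,\tau$, gives $\|z_j-\hat x_j\|_2\le\sqrt2\,\tau$. Therefore
$$\operatorname{tr}\Sigma_{k+1}\le8\ell\big((5+\sqrt2)^2+1\big)\tau^2\le400\ell\tau^2=\omega^2 .$$
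By Lemma 11, every $G_j$ has norm at most $r/4$ outside rare events. So any returned vector $a$ has the required property.

*A separating direction is amplified.* Suppose that $v\notin K(10B)$ and that $v$ is accepted. Before the test starts, fix a unit vector $u$ with $\langle u,x-v\rangle\le0$ on $K(10B)$. Put $s_k^2=u^T\Sigma_ku$.

At level $k$, some $j$ has $\langle u,G_j\rangle\ge s_k$, except with probability at most $0.85^\ell$. Lemma 4(b), with the seminorm $|\langle u,\cdot\rangle|$, gives $|\langle u,z_j-\hat x_j\rangle|\le(u^TS_ju)^{1/2}$. Since $\hat x_j\in K(10B)$,
$$s_k\le\langle u,v_j-\hat x_j\rangle\le|\langle u,v_j-z_j\rangle|+(u^TS_ju)^{1/2}\le s_{k+1}/2 .$$
Hence $s_{k_0}\ge2^{k_0}\omega/\sqrt n>\omega$. This contradicts $\operatorname{tr}\Sigma_{k_0}\le\omega^2$. ∎

**Proof of Lemma 7.** Let $c^*$ be the center of the ball in (A2), and let $x^0=\nabla\varphi(0)$ be the minimizer of $f$. Strong convexity gives $\|c^*-x^0\|_2+r\le\sqrt{2B/\mu}$. By Lemma 12, compute a point $c$ within $r$ of $x^0$. Then $\|c-c^*\|_2^2\le2\kappa r^2$.

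In each round, draw $\ell$ independent copies $G_j$ of $G_S$ and run Test at each $c+G_j$. If all these points are accepted, return $c$. Otherwise take a returned vector $a$ and replace $c$ by $c-ra/2$.

Outside rare events, $\|G_j\|_2\le r/4$. Applying Lemma 6 to $x=c^*+ra$ then gives $\langle a,c-c^*\rangle\ge r/2$. So each update decreases $\|c-c^*\|_2^2$ by at least $r^2/4$, and there are at most $8\kappa$ updates. We abort if this number is exceeded. Multiplying by the cost of Test gives the stated bound.

Finally, suppose $\mathbb P(c+G_S\in K(10B))<3/4$ at the start of a round. Then all $\ell$ points lie in $K(10B)$ with probability at most $(3/4)^\ell$. Outside this rare event, some point is not accepted, and $c$ is not returned. ∎

**Proof of Theorem 2.** The agents run Steps 2–4 in parallel, and those that finish early make dummy queries. Each agent sees a fresh sample at every call, with noise of $L_p$-norm at most $\sigma$. So Lemmas 4–7 apply to each agent.

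In total we have excluded $O(m(N+\kappa^2\ell^3))$ rare events. For large $C_0$, their union has probability at most $1/8$. We work outside this union and on the event of Lemma 3. This has probability at least $3/4$.

*Choice of the budget.* Let $\bar\sigma_i^2$ be the quantity from Lemma 4 in Step 2. All agents use the same weights, so (A3) gives $\sum_i\bar\sigma_i^2\le\sigma^2$. By Lemma 4(a), the vector $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ satisfies
$$\|\boldsymbol\theta\|_2^2\le\frac{C\ell^3}{r^2}\Big(\frac{\sigma^2}b+\frac{mn\sigma^2}{b^{2/q}}\Big).$$
Thus, with a sufficiently large constant,
$$b=\big\lceil C\ell^3\,\Phi_{mn}(\sigma\bar L/\varepsilon)\big\rceil\qquad\text{ensures}\qquad\|\boldsymbol\theta\|_2\le\frac\varepsilon{20r\bar L}.\tag{7}$$

*Feasibility.* Consider the set
$$U_i=\{w:\ c_i+w/\theta_i\in K_i(10B)\ \text{ and }\ c_i-w/\theta_i\in K_i(10B)\}.$$
It is compact, convex and symmetric. By Lemma 7, $\mathbb P(G_{S_i}\in U_i)\ge1/2$. Since $S_i\succ0$, the set has positive volume, so it is the unit ball of a norm. This norm is determined before Step 4. Lemma 4(b) therefore gives $z_i-\hat x_i\in U_i$. Consequently,
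$$v_i:=c_i+\frac{z_i-\hat x_i}{\theta_i}\in K_i(10B),\qquad x_i=\frac{\hat x_i+\theta_iv_i}{1+\theta_i}.$$

*Objective value.* We have $f_i(v_i)\le f_i(\hat x_i)+10B$. By convexity and (7),
$$F(\mathbf x)-F(\hat{\mathbf x})\le10B\sum_i\theta_i\le10Lr\|\boldsymbol\theta\|_2\le\varepsilon/2 .$$

*Consensus.* The points $v_i$ and $x^*$ are within $\sqrt{20B/\mu}$ and $\sqrt{2B/\mu}$ of the minimizer of $f_i$, respectively. By Lemma 3 and $\varepsilon\le B$, we have $\|\hat x_i-x^*\|_2\le\sqrt{B/\mu}$. Hence $\|v_i-\hat x_i\|_2\le7\sqrt\kappa\,r$, and
$$R_{\mathbf y}\|\sqrt W(\mathbf x-\hat{\mathbf x})\|_2\le M\|\mathbf x-\hat{\mathbf x}\|_2\le7\sqrt\kappa\,Mr\|\boldsymbol\theta\|_2\le\varepsilon/2 .$$
Together with Lemma 3, the last two bounds give (2).

Only Step 1 communicates. Adding the costs in Lemmas 3, 4 and 7, and using $M^2\le2\bar L^2$, gives (3). ∎

### D. Proof of Corollary 8

**Upper bound.** Take $f=\frac12\|x\|_2^2+I_Q$, $\mu=1$ and $B=9r^2/2$. Then $K(B)=K(10B)=Q$ and $\kappa=9/2$. Apply Lemma 7 with $S=\omega^2I_n/n$, using $m=2$ and $N=1$ in the definition of $\ell$. With probability at least $7/8$, it returns $c$ with $\mathbb P(c+G_S\in Q)\ge3/4$. Such a point belongs to $Q$, since otherwise a separating halfspace would bound this probability by $1/2$.

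**Lower bound.** Let $Q_0$ be the centered ball of radius $2r$. For a unit vector $u\in\mathbb R^n$, let
$$Q_u'=\{x\in Q_0:\langle u,x\rangle\ge0\},\qquad Q_u=Q_u'+ru/\sqrt n .$$
Each $Q_u$ is admissible, and $\|P_{Q_u}(y)-P_{Q_u'}(y)\|_2\le2r/\sqrt n$ for all $y$.

Write $P_{Q_0}(y)=\alpha y$, and let $y'$ be the projection of $y$ onto $\{x:\langle u,x\rangle\ge0\}$. Then $P_{Q_u'}(y)=P_{Q_0}(y')=\alpha'y'$, where $\alpha'\ge\alpha$ and $\|\alpha'y'\|_2\le\|\alpha y\|_2$. Hence
$$\|\alpha'y'-\alpha y'\|_2\le\|\alpha y\|_2-\|\alpha y'\|_2\le\|\alpha y-\alpha y'\|_2\le|\langle u,\alpha y\rangle| .$$
So the vector $d_u=P_{Q_u}(y)-P_{Q_0}(y)$ has norm at most $2r/\sqrt n+2|\langle u,\alpha y\rangle|$. For fixed $y$ and uniform $u$, this gives $(\mathbb E\|d_u\|_2^2)^{1/2}\le6r/\sqrt n$.

Put $\rho=\min\{1,(2\|d_u\|_2/\sigma)^q\}$. The oracle for $Q_u$ returns $P_{Q_0}(y)+d_u/\rho$ with probability $\rho$, and $P_{Q_0}(y)$ otherwise. It is unbiased. Its noise vanishes if $\rho\in\{0,1\}$, and otherwise has $L_p$-norm at most $2\|d_u\|_2\rho^{-1/q}=\sigma$.

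For uniform $u$, a run with $T$ calls differs from the exact run on $Q_0$ with probability at most $T(12r/(\sqrt n\,\sigma))^q$. The output of the exact run lies in $Q_u$ with probability at most $1/2$. Success with probability $3/4$ therefore requires
$$T\ge\tfrac14\big(\sqrt n\,\sigma/(12r)\big)^q .$$

For the other term, take the two disjoint balls of radius $r$ centered at $\pm2re_1$. At least one call is needed, so we may assume $\delta:=6r/\sigma\le1/2$. Write the two projections as $\bar P(y)\pm d(y)$, where $\|d(y)\|_2\le3r$. Let the oracle return $\bar P(y)+\xi d(y)/\delta$, where $\xi$ is a random sign with mean $\pm\delta$. Its noise is bounded by $\sigma$. As in the proof of Theorem 1, Pinsker's inequality gives $T\ge1/(8\delta^2)=\sigma^2/(288r^2)$. ∎
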